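# Diverse Agents With Mallows Randomization Can Need Quartically Many Votes to Win

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-stage voting model of Jiang et al., each agent forms a biased ranking of $m$ alternatives and votes for a random perturbation of it. Their jury theorem needs positional assumptions on the biases. We determine the cost of removing them when the perturbation is Mallows noise with a known parameter $\phi$. We assume only that the biases preserve each true comparison with margin $\alpha$. Standard voting rules can then fail however large the team is, but a new rule finds the best alternative with $\tilde O(\alpha^{-4}(1-\phi)^{-6}\log m)$ agents. Our main result is that the exponent 4 is optimal. Along a sequence of margins $\alpha\to0$, with $m$ and $1/(1-\phi)$ polylogarithmic in $1/\alpha$, every rule needs $\alpha^{-4}/\mathrm{polylog}(1/\alpha)$ agents, even if all agents have the same known noise models. Under the positional assumption, $\tilde O(\alpha^{-2})$ agents suffice for the same parameters.

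## 1 Introduction

A randomized software agent errs for two reasons: its heuristics are biased, and its search is noisy. Jiang et al. [6] model these as two successive noise models over rankings. They prove that a large team of independently biased agents elects the best alternative with probability tending to one.

With one stage of noise, a Condorcet consistent rule succeeds whenever each pair of alternatives is more likely to be ordered correctly than not [3]. Jiang et al. show by example that this property does not survive composition. They therefore strengthen the assumption on the first stage, requiring an inequality for every pair of alternatives and every pair of *positions*.

This puts the stronger assumption on the part of the system that a designer understands least. The designer can often choose how agents randomize, but knows little about their biases. We therefore ask how far the theorem can be improved when the second stage is a known Mallows model. Is majority correctness of the first stage then enough, and how large must the team be?

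Work on learning rankings does not settle this. Zagier [13] proved that the Mallows transition matrix is invertible, which gives identifiability but no useful bound on team size. Liu and Moitra [9] and Mao and Wu [11] learn Mallows mixtures with polynomially many samples when the number of components is fixed. Here the biases form a mixture with up to $m!$ components. De, O'Donnell and Servedio [4] estimate marginals under other noise models by bounding smallest singular values, and leave the Kendall-tau Mallows model for future work. In our setting those singular values can be exponentially small.

### 1.1 Our Approach and Results

**Theorems 1 and 2 (simplified and informal).** *Suppose that each agent votes once, the first stage preserves every true comparison with margin $\alpha$, and the second stage is Mallows noise with known parameter $\phi$. Then $\mathrm{poly}(m,\frac1{1-\phi})\cdot\alpha^{-\gamma}$ agents suffice for all $m,\phi,\alpha$ if and only if $\gamma\ge4$.*

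Under the positional assumption the corresponding exponent is 2. Removing it thus squares the team size in the worst case. In the upper bound, the dependence on $m$ can be made logarithmic at the cost of polylogarithmic factors in $1/\alpha$.

For fixed $m$ and $\phi$, inverting the transition matrix gives the rate $\alpha^{-2}$. We also show that the constant in this rate can be exponential in $1/(1-\phi)$, for every rule.

Both bounds come from a matrix that describes how Mallows noise moves a pair of alternatives. An eigenvector with eigenvalue $\lambda$ is a pattern of biases whose effect on the votes takes about $\lambda^{-2}$ agents to detect. Up to polynomial factors, we prove that every such pattern changes the pair's margin by at most $\sqrt\lambda$. We then prove that some pattern with extremely small $\lambda$ changes it by that much.

The lower bound uses the $q$-deformed inner product on words of Bożejko and Speicher [2] and Zagier [13]. It also uses a decomposition of two-particle states found by Lin and Stanford [8] in the double-scaled SYK model. We rederive the case we need (Lemma 5) and do not claim it as new. Our contribution is the use of it to construct nearly invisible biases. Pairing a regularized linear estimator with a two-point lower bound is a familiar strategy in population recovery [12].

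## 2 Background

There are $m\ge3$ alternatives, and $\sigma(i)$ is the alternative in position $i$ of ranking $\sigma$. Let $\chi_{ab}(\sigma)=1$ if $a\succ_\sigma b$, and $\chi_{ab}(\sigma)=-1$ otherwise. A *voting rule* is any randomized map from a list of votes to an alternative.

**Families of voting rules.** A rule is *Condorcet consistent* if it elects an alternative that wins all its pairwise majority contests whenever there is one. It is *PD-c* [3] if it elects an alternative that, for every $k<m$, appears in the top $k$ positions more often than each rival, whenever there is one. The theorem of Jiang et al. covers these two families.

### 2.1 Noise Models

A noise model maps a ranking $\sigma^*$ to a distribution over rankings. It is *neutral* if it commutes with relabeling the alternatives.

- A neutral model is *PM-$\alpha$*, for $0<\alpha\le1$, if $\mathbb E[\chi_{ab}]\ge\alpha$ whenever $a\succ_{\sigma^*}b$.
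- It is *PPM-$\alpha$* if, whenever $a\succ_{\sigma^*}b$, the probability of placing $(a,b)$ at positions $(i,j)$ minus that of placing them at $(j,i)$ is nonnegative for all $i<j$ and at least $\alpha$ for some $i<j$.
- The *Mallows-$\phi$ model* [10], for $0<\phi<1$, gives $\sigma$ probability $\phi^{d_{KT}(\sigma,\sigma^*)}/Z$. Here $d_{KT}$ counts pairwise disagreements and $Z$ is a normalizing constant.

Write $\beta=(1-\phi)/(1+\phi)$. We use three standard facts about the Mallows model (see [1, 3, 6]).

**M1** Every true comparison has margin at least $\beta$, with equality for adjacent alternatives. For $k<m$, the probability $F(i,k)$ that $\sigma^*(i)$ lands in the top $k$ positions is strictly decreasing in $i$.

**M2** An alternative moves by $t$ or more positions with probability at most $2\phi^t$.

**M3** Condition on the occupants of all positions outside an interval. The remaining alternatives then follow the Mallows-$\phi$ model centered at their order in $\sigma^*$.

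## 3 Theoretical Results

Fix a state of the world with true ranking $\sigma^*$. Independently, each agent $i\in[n]$ draws a biased ranking $\sigma_i\sim P_i^1(\sigma^*)$, and then a vote $\pi_i$ from the Mallows-$\phi$ model centered at $\sigma_i$.

Let $n^*(m,\phi,\alpha)$ be the least $n$ for which some rule elects $\sigma^*(1)$ with probability at least $2/3$, for all $\sigma^*$ and all PM-$\alpha$ models $P_1^1,\dots,P_n^1$. The rule may depend on $m$, $\phi$ and $\alpha$.

If the first stages are PPM-$\alpha$, the votes are PM-$\alpha\beta$ [6, Lemma 2]. By Hoeffding's inequality, any Condorcet consistent rule then succeeds with $O(\alpha^{-2}\beta^{-2}\log m)$ agents. Without PPM we need a different rule, and it has to depend on $\phi$. The following two observations are proved in Appendix A.

**Proposition 1.** *Fix $\phi$. If $\alpha<\phi$ and $m$ is large enough, there is a PM-$\alpha$ first stage under which every Condorcet consistent rule elects $\sigma^*(2)$ with probability tending to 1 as $n\to\infty$. The same holds for every PD-c rule, for each $m\ge3$ and all sufficiently small $\alpha$.*

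**Proposition 2.** *Let $m=3$ and $\phi\ne\phi'$. For some $\alpha>0$, there are two PM-$\alpha$ first stages and two truths with different best alternatives that give identical vote distributions under Mallows-$\phi$ and Mallows-$\phi'$ noise, respectively.*

### 3.1 Tracking a Pair of Alternatives

Let $\Omega=\{(i,j):1\le i<j\le m\}$. On $\mathbb R^\Omega$, let $\langle f,g\rangle$ be the *average* of $fg$. The all-ones vector then has $\|\mathbf 1\|=1$, and $\|f\|\le\|f\|_\infty\le m\|f\|$.

Let $S((i,j),(i',j'))$ be the probability that Mallows noise sends positions $i,j$ to $i',j'$, respectively. Let $X((i,j),(i',j'))$ be the probability that it sends them to $j',i'$. Put $K_\pm=S\pm X$, and note that $K_+\mathbf 1=\mathbf 1$.

For $h\in\mathbb R^\Omega$, define $h^{ab}(\sigma)=\chi_{ab}(\sigma)h(i,j)$, where $i<j$ are the two positions occupied by $a$ and $b$. If $\pi$ is a Mallows sample centered at $\sigma$, then

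$$\mathbb E[h^{ab}(\pi)]=(K_-h)^{ab}(\sigma).\tag{1}$$

Recovering an agent's biased comparison thus amounts to solving $K_-g=\mathbf 1$. The next two lemmas, proved in Appendix B, give a small approximate solution.

**Lemma 1.** *The matrices $K_\pm$ are symmetric and positive definite, and $\langle\mathbf 1,K_-^{-1}\mathbf 1\rangle\le1/\beta$.*

**Lemma 2.** *For every $\eta>0$ there is $g\in\mathbb R^\Omega$ with $\|K_-g-\mathbf 1\|_\infty\le\eta$ and $\|g\|_\infty\le m^2/(4\beta\eta)$.*

Our rule applies Lemma 2 to short windows of each vote, and elects the winner of the corrected pairwise contests. Appendix C gives its definition and analysis.

**Theorem 1.** *Let $0<\delta<1$ and $L=\min\{m,\ln(2/\alpha)/(1-\phi)\}$. There is a rule, depending on $\phi$ and $\alpha$, that elects $\sigma^*(1)$ with probability at least $1-\delta$ under all PM-$\alpha$ first stages, using*

$$O\!\left(\frac{L^4}{(1-\phi)^2\,\alpha^4}\log\frac m\delta\right)$$

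*agents. The bound also holds if agents have different known parameters $\phi_i\le\phi$.*

### 3.2 Hard Biases and the Main Theoretical Result

We say that a first-stage model *requires* $n_0$ agents if, when all agents use it and $n<n_0$, every rule has success probability below $2/3$ for some truth. This includes rules tailored to the model. Eigenvectors give such models, as we show in Appendix D.

**Lemma 3.** *Suppose that $K_-u=\lambda u$, $\|u\|=1$ and $\mu=\langle\mathbf 1,u\rangle>0$. For every $0<\alpha\le\mu/(4m)$, some PM-$\alpha$ model requires $\mu^2/(72\lambda^2\alpha^2)$ agents.*

A small eigenvalue is not enough, because $\mu$ might be just as small. Indeed, for the closely related matrix $K_+$, every eigenvector with eigenvalue below 1 is orthogonal to $\mathbf 1$. Our main technical lemma shows that $K_-$ behaves differently. Its proof is in Appendix E.

**Lemma 4.** *Let $Q$ be a sufficiently large integer, $m=Q^2$ and $\phi=e^{-1/Q}$. For every integer $1\le N\le Q/20$ there is $v\in\mathbb R^\Omega$ such that*

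$$\|v\|_\infty\le m^22^{-N},\qquad\langle v,K_-^{-1}v\rangle\le m^2,\qquad\langle\mathbf 1,K_-^{-1}v\rangle\ge m^{-3}e^{-36N^2/Q}-m^22^{-N}.$$

Appendix F deduces the main result.

**Theorem 2.** *Let $Q$ be a sufficiently large integer, $m=Q^2$ and $\phi=e^{-1/Q}$.*

1. *For some $0<\alpha\le2^{-\sqrt Q/5}$, there is a PM-$\alpha$ model that requires $\alpha^{-4}/m^{27}$ agents. Since $m\le(5\log_2(1/\alpha))^4$, this is $\alpha^{-4}/\mathrm{polylog}(1/\alpha)$.*
2. *For every $\alpha>0$ that is sufficiently small in terms of $Q$, there is a PM-$\alpha$ model that requires $e^{Q/300}\alpha^{-2}$ agents.*

In part 1, $1/\alpha$ grows faster than any polynomial in $m/(1-\phi)$. Combining this with Theorem 1 gives the exact exponent.

**Corollary 1.** *There is a constant $C$ with $n^*(m,\phi,\alpha)\le(m/(1-\phi))^C\alpha^{-\gamma}$ for all $m,\phi,\alpha$ if and only if $\gamma\ge4$.*

## 4 Discussion

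When randomization follows a known Mallows model, the positional assumption of Jiang et al. is unnecessary for convergence, and even for a polynomial team size. It does allow standard rules to be used, and it lowers the exponent of $1/\alpha$ from 4 to 2.

Our quartic lower bound holds along a sequence of very small margins. We have not proved it for every margin, and we have not optimized the powers of $m$ and $1/(1-\phi)$. Determining $n^*$ for all parameter values remains open.

## A Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $a=\sigma^*(1)$ and $b=\sigma^*(2)$. The first stage returns $\sigma^*$ with probability $(1+\alpha)/2$, and otherwise moves $a$ to the bottom. It is PM-$\alpha$.

Both outcomes put $b$ above every $c\notin\{a,b\}$. By M1, $b$ therefore beats each such $c$ in expectation, both pairwise and in every top-$k$ count.

By M1 and M2, as $m\to\infty$ the margin of $a$ over $b$ in a vote tends to $\frac{1+\alpha}2\beta-\frac{1-\alpha}2$. This is negative when $\alpha<\phi$. For fixed $m$ and $\alpha\to0$, the top-$k$ probability of $b$ minus that of $a$ tends to $(F(2,k)-F(m,k))/2>0$. Both claims follow from the law of large numbers. □

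*Proof of Proposition 2.* Order $\Omega$ as $(1,2),(1,3),(2,3)$. Enumerating the six rankings gives

$$K_-=\frac{1-\phi}Z\begin{pmatrix}1&\phi&\phi^2\\\phi&1+\phi+\phi^2&\phi\\\phi^2&\phi&1\end{pmatrix}.$$

Thus $K_-^{-1}\mathbf 1$ is proportional to $(1+\phi^2,(1-\phi)^2,1+\phi^2)$. These vectors are not parallel for $\phi\ne\phi'$. Choose $h$ so that $\langle K_-^{-1}\mathbf 1,h\rangle$ is positive for $\phi$ and negative for $\phi'$.

Call the alternatives $a,b,c$, and let $e(\sigma)$ be the position of $c$ minus 2. This is an eigenfunction of the Mallows transition matrix, with eigenvalue $\zeta=(1-\phi^2)/(1+\phi+\phi^2)$. For each of the two parameters, consider the bias distribution

$$\tfrac16\left(1+t\left[(K_-^{-1}h)^{ab}+Ae/\zeta\right]\right),$$

with a common large $A$ and then a common small $t>0$. Its majority order is $a\succ b\succ c$ for $\phi$, and $b\succ a\succ c$ for $\phi'$. Take these as the truths and extend by neutrality. By (1) and the symmetry of the transition matrix, both vote distributions equal $(1+t[h^{ab}+Ae])/6$. □

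## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The symmetry and neutrality of $d_{KT}$ make $S$ and $X$ symmetric. As in [7], write

$$\phi^{d_{KT}(\sigma,\pi)}=\prod_{\{c,d\}}\left(\frac{1+\phi}2+\frac{1-\phi}2\chi_{cd}(\sigma)\chi_{cd}(\pi)\right).$$

This kernel is a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&\phi\\\phi&1\end{smallmatrix}\right)$, so it is positive definite. Its quadratic forms at $\chi_{ab}h^{ab}$ and $h^{ab}$ are $Zm!\langle h,K_+h\rangle$ and $Zm!\langle h,K_-h\rangle$. Hence $K_\pm\succ0$.

Deleting the factor for $\{a,b\}$ leaves a positive semidefinite kernel. The same two test functions now give $S\pm X/\phi\succeq0$. Therefore $K_-\succeq(1-\phi)S\succeq\beta K_+$, and

$$\langle\mathbf 1,K_-^{-1}\mathbf 1\rangle\le\beta^{-1}\langle\mathbf 1,K_+^{-1}\mathbf 1\rangle=\beta^{-1}.\qquad\square$$

*Proof of Lemma 2.* Take the regularized solution $g=(K_-+\tau I)^{-1}\mathbf 1$. Expand in an eigenbasis and use $(\lambda+\tau)^2\ge4\lambda\tau$ to obtain

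$$\|g\|^2\le\frac{\langle\mathbf 1,K_-^{-1}\mathbf 1\rangle}{4\tau}\le\frac1{4\tau\beta}.$$

Also $K_-g-\mathbf 1=-\tau g$. Set $\tau=4\beta\eta^2/m^2$ and use $\|\cdot\|_\infty\le m\|\cdot\|$. □

## C Proof of Theorem 1

Let $\eta=\alpha/12$ and $M=\lceil2\ln(32/\alpha)/(1-\phi)\rceil$. Split the positions into consecutive blocks $B_1,\dots,B_T$ of length $M$, the last possibly shorter.

The *positive windows* are $B_t\cup B_{t+1}$ for $1\le t<T$. The *negative windows* are $B_t$ for $1<t<T$. If $T=1$, there is a single positive window $B_1$. Call two positions *near* if their blocks are equal or adjacent. At most three windows contain both positions. The signed count of these windows is 1 if the positions are near, and otherwise there are none.

Define a score $G_{ab}(\pi)$ as follows.

- If $a$ and $b$ are not near in $\pi$, let $G_{ab}(\pi)=\chi_{ab}(\pi)$.
- Otherwise, for each window $I$ containing both, take $g$ from Lemma 2 for $|I|$ alternatives and evaluate $g^{ab}$ on the ranking inside $I$. Let $G_{ab}(\pi)$ be the signed sum of these values.

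Then $G_{ba}=-G_{ab}$ and $|G_{ab}|\le R:=9\min\{m,2M\}^2/(\beta\alpha)$. The rule elects the alternative $a$ with $\sum_iG_{ab}(\pi_i)>0$ for all $b\ne a$. If there is none, it chooses uniformly at random.

Fix a biased ranking $\sigma$ and a window $I$. The occupants of the positions outside $I$ determine whether $a$ and $b$ both lie in $I$. By M3, Equation (1) and Lemma 2, conditional on their lying there, the value from $I$ has mean within $\eta$ of $\chi_{ab}(\sigma)$. The near case thus contributes $\chi_{ab}(\sigma)\Pr[\text{near}]$ to the mean of $G_{ab}$, with error at most $3\eta$.

If $a$ and $b$ are not near and their order differs from $\sigma$, one of them moved more than $M/2$ positions. By M2 this has probability at most $4\phi^{M/2}$. Consequently

$$\left|\mathbb E[G_{ab}(\pi)\mid\sigma]-\chi_{ab}(\sigma)\right|\le3\eta+8\phi^{M/2}\le\alpha/2.$$

For $a=\sigma^*(1)$, every score $G_{ab}(\pi_i)$ therefore has mean at least $\alpha/2$. By Hoeffding's inequality and a union bound, the rule fails with probability at most $m\exp(-n\alpha^2/(8R^2))$. This gives the stated bound.

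For different parameters $\phi_i\le\phi$, score each vote using its own parameter. The same $R$ bounds all the scores. □

## D Proof of Lemma 3

Let $h=(2\alpha/\mu)u$, so $\|h\|_\infty\le1/2$. Let $a=\sigma^*(1)$ and $b=\sigma^*(2)$, and obtain $\sigma'$ from $\sigma^*$ by exchanging them. The first stage returns each of $\sigma^*$ and $\sigma'$ with probability $1/4$. With the remaining probability, it samples from the distribution $(1+h^{ab})/m!$.

This model is neutral. The margin of $a$ over $b$ is $\langle\mathbf 1,h\rangle/2=\alpha$. Every other true comparison has margin at least $1/2-\|h\|_\infty/2\ge1/4\ge\alpha$. So the model is PM-$\alpha$.

By (1) and the symmetry of the Mallows transition matrix, the vote distributions under the truths $\sigma^*$ and $\sigma'$ are

$$D_\pm(\pi)=D_0(\pi)+\frac{1\pm\lambda h^{ab}(\pi)}{2\,m!}$$

for a common $D_0\ge0$. The absolute row sums of $K_-$ are at most 1, so $\lambda\le1$ and $D_-\ge1/(4\,m!)$. Hence

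$$\mathrm{KL}(D_+\|D_-)\le\sum_\pi\frac{(D_+(\pi)-D_-(\pi))^2}{D_-(\pi)}\le4\lambda^2\|h\|^2=\frac{16\lambda^2\alpha^2}{\mu^2}.$$

If a rule succeeds with probability $2/3$ under both truths, the two profile distributions have total variation distance at least $1/3$. Pinsker's inequality then gives $n\,\mathrm{KL}(D_+\|D_-)\ge2/9$, which is the claimed bound. □

## E Proof of Lemma 4

Write $q=\phi$, $d_j=1-q^j$ and $(q)_k=d_1\cdots d_k$. Define

$$\rho_\ell=(-1)^\ell q^{(\ell+1)(\ell+2)/2},\qquad\kappa_s=q^{-s}d_{s+1}d_{s+2}=q^{-s}-q-q^2+q^{s+3}.$$

Part I diagonalizes $S$ and $X$ simultaneously as bilinear forms. Part II finds nonnegative vectors $v_\ell$ on which $K_-^{-1}$ is alternately larger and smaller than $K_+^{-1}$. Part III takes an alternating sum, in which the vectors nearly cancel while these discrepancies add up.

### Part I: Decomposing the pair space

Identify $(i,j)\in\Omega$ with the monomial $x^ry^sz^t$, where $r=i-1$, $s=j-i-1$ and $t=m-j$. Then $\mathbb R^\Omega=H_{m-2}$, where $H_D$ is the space of homogeneous polynomials of degree $D$.

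Let $\Lambda$ be the linear operator that commutes with multiplication by $x$ and $z$ and satisfies

$$\Lambda y^s=\kappa_sy^s-\kappa_{s-1}(x+z)y^{s-1}+\kappa_{s-2}xzy^{s-2}.$$

This is well defined because $\kappa_{-1}=\kappa_{-2}=0$. On $H_D$ it is triangular in the degree of $y$, with diagonal values $\kappa_0<\dots<\kappa_D$. So there is a unique $P_\ell\in H_\ell$ with $y^\ell$-coefficient 1 and $\Lambda P_\ell=\kappa_\ell P_\ell$. Moreover,

$$\mathbb R^\Omega=E_0\oplus\dots\oplus E_{m-2},\qquad E_\ell=\mathrm{span}\{x^rz^tP_\ell:r+t=m-2-\ell\}.$$

**Lemma 5** (cf. [8]). *The spaces $E_\ell$ are mutually orthogonal under both forms $S$ and $X$, and $Xf=\rho_\ell Sf$ for $f\in E_\ell$.*

*Proof.* **Words.** Represent $x^ry^sz^t$ by the word $o^rao^sbo^t$. For words $w,w'$ of equal length, let $[w,w']$ be the sum of $q^{\#\text{inversions}}$ over all letter-preserving bijections between their positions. The entries of $ZS$ are these numbers. The entries of $ZX$ are the same numbers with $a,b$ exchanged in the first word. Call the resulting symmetric forms on each $H_D$ by the names $B_S$ and $B_X$.

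Matching the first letter of $w$ to position $p$ of $w'$ contributes a factor $q^{p-1}$. Hence both forms satisfy $B(xf,g)=B(f,\partial g)$, where

$$d_1\,\partial(x^ry^sz^t)=d_rx^{r-1}y^sz^t+q^{r+1}d_sx^ry^{s-1}z^t+q^{r+s+2}d_tx^ry^sz^{t-1}.$$

Likewise $B(zf,g)=B(f,\partial'g)$, where $\partial'$ is $\partial$ with the roles of $x$ and $z$ exchanged. For $f\in H_D$,

$$\partial(xf)=f+qx\,\partial f,\qquad\partial(zf)=z\,\partial f+q^{D+2}f.\tag{2}$$

**Commutation.** We claim that $\partial\Lambda=\Lambda\partial$. By (2), it suffices to check this on $y^s$. Using $qd_s\kappa_s=d_{s+2}\kappa_{s-1}$, the coefficients of $d_1\partial\Lambda y^s$ are

$$\begin{aligned}
y^{s-1}&:\quad qd_s\kappa_s-d_1(1+q^{s+1})\kappa_{s-1}=qd_s\kappa_{s-1},\\
xy^{s-2}&:\quad-q^2d_{s-1}\kappa_{s-1}+q^{s+1}d_1\kappa_{s-2}=-qd_s\kappa_{s-2},\\
y^{s-2}z&:\quad-qd_{s-1}\kappa_{s-1}+d_1\kappa_{s-2}=-qd_s\kappa_{s-2},\\
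xy^{s-3}z&:\quad q^2d_{s-2}\kappa_{s-2}=qd_s\kappa_{s-3}.
\end{aligned}$$

These are the coefficients of $qd_s\Lambda y^{s-1}=d_1\Lambda\partial y^s$, as claimed. Since $\kappa_\ell$ is not an eigenvalue on $H_{\ell-1}$, it follows that $\partial P_\ell=0$. By symmetry, $\partial'P_\ell=0$. By (2), both operators therefore preserve $\mathbb R[x,z]P_\ell$.

**Orthogonality.** Let $f=x^rz^tP_\ell\in E_\ell$ and $g\in E_{\ell'}$ with $\ell\le\ell'$. Moving the factors $x,z$ across the form gives $B(f,g)=B(P_\ell,g')$, where $g'\in H_\ell\cap\mathbb R[x,z]P_{\ell'}$ is the same for both forms. If $\ell<\ell'$, then $g'=0$. If $\ell=\ell'$, then $g'$ is a multiple of $P_\ell$. So it remains to show that $B_X(P_\ell,P_\ell)=\rho_\ell B_S(P_\ell,P_\ell)$.

**The ratio.** Every monomial of $P_\ell-y^\ell$ contains $x$ or $z$, so $B(P_\ell,P_\ell)=B(y^\ell,P_\ell)$. For $r+s+t=\ell$, matching the two end letters gives

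$$[ao^\ell b,\,o^rao^sbo^t]=q^{\ell-s}[o^\ell,o^\ell],\qquad[bo^\ell a,\,o^rao^sbo^t]=q^{\ell+s+1}[o^\ell,o^\ell].$$

The required ratio is therefore $q\,p_\ell(q)/p_\ell(1/q)$, where $p_\ell(y)=P_\ell(1,y,1)$.

Setting $x=z=1$ turns $\Lambda$ into the operator

$$\Lambda_1f(y)=\left(1-\tfrac qy\right)^2f(y/q)-(q+q^2)\left(1-\tfrac1y\right)^2f(y)+q^3\left(1-\tfrac1{qy}\right)^2f(qy),\tag{3}$$

with $\Lambda_1p_\ell=\kappa_\ell p_\ell$. Use the basis $\psi_k(y)=\prod_{j=1}^k(y-q^j)/d_j$, with $\psi_{-1}=0$. Then

$$\Lambda_1\psi_k=\kappa_k\psi_k-q^{1-k}d_{k+1}^2\psi_{k-1},\qquad\kappa_k-\kappa_\ell=q^{-k}d_{k-\ell}d_{k+\ell+3}.\tag{4}$$

The second identity follows by expansion. For the first, (3) shows that $\Lambda_1\psi_k$ vanishes at $q,\dots,q^{k-1}$, so it is a combination of $\psi_k$ and $\psi_{k-1}$. The coefficients are found from the leading term and the value at $q^k$, using $\psi_k(q^{k+1})=(-1)^kq^{k(k+1)/2}$.

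Write $p_\ell=\sum_{k\le\ell}e_k\psi_k$. Then $e_\ell=(q)_\ell$, and (4) gives

$$e_k=-\frac{q^{\ell-k}d_{k+2}^2}{d_{\ell-k}d_{\ell+k+3}}\,e_{k+1}.$$

Consequently

$$p_\ell(q)=e_0=(-1)^\ell q^{\ell(\ell+1)/2}U_\ell,\qquad U_\ell=\prod_{k=0}^{\ell-1}\frac{d_{k+2}^2}{d_{\ell+k+3}}.$$

This is an identity of rational functions in $q$. Replacing $q$ by $1/q$ multiplies every $\kappa_s$ by $q^{-3}$, so it leaves the polynomial $p_\ell$ unchanged. It multiplies $U_\ell$ by $(-1)^\ell q^{\ell(\ell-1)/2}$. Thus $p_\ell(1/q)=q^{-\ell}U_\ell$, and the ratio is $\rho_\ell$. □

### Part II: A family of nonnegative vectors

For $0\le\ell\le m-2$, define a linear functional $V_\ell$ on $\mathbb R[y]$. Let $V_\ell(\psi_k)=0$ for $k<\ell$, and for $k\ge\ell$ let

$$V_\ell(\psi_k)=\frac{|\rho_\ell|\,q^k\,(q)_{k+1}^2}{(q)_{k-\ell}(q)_{k+\ell+3}}=\frac{|\rho_\ell|\,q^k}{d_{k+2}}\prod_{j=0}^\ell\frac{d_{k+1-j}}{d_{k+3+j}}.\tag{5}$$

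By (4), $V_\ell\circ\Lambda_1=\kappa_\ell V_\ell$, so $V_\ell(p_{\ell'})=0$ for $\ell'\ne\ell$. Set

$$v_\ell(i,j)=V_\ell(y^{j-i-1}),\qquad\nu_\ell=\langle\mathbf 1,v_\ell\rangle,\qquad c_\ell=\frac{1+\rho_\ell}{1-\rho_\ell}.$$

**Size.** Induction using $y\psi_k=d_{k+1}\psi_{k+1}+q^{k+1}\psi_k$ gives

$$y^s=\sum_{k=0}^sq^{s-k}\frac{(q)_s}{(q)_{s-k}}\,\psi_k.\tag{6}$$

The coefficients are nonnegative, and setting $y=1$ shows that they sum to 1. By (5), $0\le V_\ell(\psi_k)\le1/d_2\le Q$. Hence $0\le v_\ell\le Q$.

Now let $\ell\le Q/10$. For $j\le\ell$, concavity of $t\mapsto1-q^t$ gives

$$\frac{d_{Q+1-j}}{d_{Q+3+j}}\ge\frac{Q+1-j}{Q+3+j}\ge1-\frac{2(j+1)}Q\ge e^{-4(j+1)/Q}.$$

Thus $V_\ell(\psi_Q)\ge|\rho_\ell|^5/e$. Take $J=\lceil Q\ln(2Q)\rceil$ and $s=Q+J$, which is at most $m-2$ for large $Q$. The coefficient of $\psi_Q$ in (6) is at least $q^J(1-Qq^J)\ge1/(8Q)$. Keeping only the entry $(1,s+2)$ in the average defining $\nu_\ell$, we obtain

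$$\nu_\ell\ge\frac{|\rho_\ell|^5}{4eQm^2}\ge m^{-3}|\rho_\ell|^5\qquad(\ell\le Q/10).\tag{7}$$

**Action of the inverse.** For $f\in\mathbb R^\Omega$ we have $\langle v_\ell,f\rangle=V_\ell(f(1,y,1))/|\Omega|$. So $v_\ell$ is orthogonal to every $E_{\ell'}$ with $\ell'\ne\ell$. By Lemma 5 and the positive definiteness of $K_+$, it follows that $K_+^{-1}v_\ell\in E_\ell$ and $K_-^{-1}v_\ell=c_\ell K_+^{-1}v_\ell$. Since $K_+\mathbf 1=\mathbf 1$,

$$\langle\mathbf 1,K_-^{-1}v_\ell\rangle=c_\ell\nu_\ell.\tag{8}$$

On polynomials of degree at most $m-2$, evaluation at $y=1$ equals $\sum_\ell\gamma_\ell V_\ell$, where $\gamma_\ell=p_\ell(1)/V_\ell(p_\ell)$. Hence $\mathbf 1=\sum_\ell\gamma_\ell v_\ell$. Pairing this with $K_-^{-1}v_\ell\in E_\ell$ gives

$$c_\ell\nu_\ell=\gamma_\ell\langle v_\ell,K_-^{-1}v_\ell\rangle.$$

To compute $\gamma_\ell$, set $y=1$ in (3). This gives $\kappa_\ell p_\ell(1)=d_1^2(1+\rho_\ell)q^{-\ell}U_\ell$. Also $V_\ell(p_\ell)=(q)_\ell V_\ell(\psi_\ell)$. Explicitly,

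$$p_\ell(1)=(1+\rho_\ell)\frac{(q)_\ell(q)_{\ell+1}^2}{(q)_{2\ell+2}},\qquad V_\ell(p_\ell)=|\rho_\ell|q^\ell\frac{(q)_\ell(q)_{\ell+1}^2}{(q)_{2\ell+3}}.$$

Using $1-\rho_\ell\ge1/(2Q)$, $d_{2\ell+3}\ge1/Q$ and $\nu_\ell\le Q$, we conclude that

$$\langle v_\ell,K_-^{-1}v_\ell\rangle=\frac{q^\ell|\rho_\ell|\,\nu_\ell}{(1-\rho_\ell)\,d_{2\ell+3}}\le2Q^3\le m^2.\tag{9}$$

### Part III: The alternating sum

Define

$$v=\sum_{\ell=N}^{2N}(-1)^\ell b_\ell v_\ell,\qquad b_\ell=2^{-N}\binom N{\ell-N},$$

and let $V$ be the same combination of the $V_\ell$. The $b_\ell$ sum to 1. So (9) and the triangle inequality give the second bound of Lemma 4.

For the first bound, by (6) it suffices to show that $|V(\psi_k)|\le m^22^{-N}$ for $k\le m-2$. This is immediate for $k<N$, so let $k\ge N$. The finite triple product identity, a form of the $q$-binomial theorem [5], states that

$$(1+\xi)\prod_{j=1}^{k+1}(1+q^j\xi)(1+q^j/\xi)=\sum_{i=-k-1}^{k+2}\frac{q^{i(i-1)/2}\,(q)_{2k+3}}{(q)_{k+2-i}(q)_{k+1+i}}\,\xi^i.$$

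Let $\Theta(\xi)$ be this expression multiplied by $q^k(q)_{k+1}^2/(q)_{2k+3}$. By (5), its coefficient of $\xi^{\ell+2}$ is $V_\ell(\psi_k)$. Therefore $V(\psi_k)$ is, up to sign, the coefficient of $\xi^{N+2}$ in $\Theta(\xi)\left((1-1/\xi)/2\right)^N$. Its absolute value is at most the maximum modulus of this function on the unit circle.

The coefficients of $\Theta$ are symmetric under $i\mapsto1-i$. Those with $i\ge1$ are given by formula (5) with $\ell=i-2\ge-1$, so they lie in $[0,Q]$. Thus $\Theta(1)\le(2k+4)Q\le m^2$.

For $|\xi|=1$, put $t=|1-\xi|/2\in[0,1]$. When $j\le N$ we have $q^j\ge1/2$, and hence

$$\frac{|1+q^j\xi|^2}{(1+q^j)^2}=1-\frac{4q^jt^2}{(1+q^j)^2}\le1-\frac89t^2.$$

Every remaining factor of $\Theta$ has its largest modulus at $\xi=1$. Since $t(1-\frac89t^2)\le\frac12$ on $[0,1]$,

$$|V(\psi_k)|\le\Theta(1)\max_{0\le t\le1}\left(t\left(1-\tfrac89t^2\right)\right)^N\le m^22^{-N}.$$

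For the third bound, note that $(-1)^\ell(c_\ell-1)=2|\rho_\ell|/(1-\rho_\ell)\ge|\rho_\ell|$. By (7) and (8),

$$\langle\mathbf 1,K_-^{-1}v\rangle-\langle\mathbf 1,v\rangle=\sum_{\ell=N}^{2N}b_\ell(-1)^\ell(c_\ell-1)\nu_\ell\ge m^{-3}|\rho_{2N}|^6\ge m^{-3}e^{-36N^2/Q}.$$

Finally, $|\langle\mathbf 1,v\rangle|\le\|v\|_\infty\le m^22^{-N}$. □

## F Proof of Theorem 2

Let $(u_i)$ be an orthonormal eigenbasis of $K_-$ with eigenvalues $\lambda_i$. Choose signs so that $\mu_i=\langle\mathbf 1,u_i\rangle\ge0$. The basis has fewer than $m^2$ elements. All estimates below hold for sufficiently large $Q$.

**Part 1.** Apply Lemma 4 with $N=\lfloor\sqrt Q\rfloor$. It gives

$$\sum_i\frac{\mu_i\langle v,u_i\rangle}{\lambda_i}\ge e^{-36}m^{-3}-m^22^{-N}\ge2m^{-4}.$$

By Cauchy–Schwarz, the terms with $\lambda_i>2^{-N/2}$ contribute at most $2^{N/2}\|v\|\le m^{-4}$. Applying Cauchy–Schwarz to the other terms gives

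$$m^{-8}\le\langle v,K_-^{-1}v\rangle\sum_{\lambda_i\le2^{-N/2}}\frac{\mu_i^2}{\lambda_i}\le m^2\sum_{\lambda_i\le2^{-N/2}}\frac{\mu_i^2}{\lambda_i}.$$

So some eigenvector has $\lambda\le2^{-N/2}$ and $\mu^2\ge\lambda/m^{12}$.

Set $\alpha=\mu/(4m)$. Lemma 1 gives $\mu^2\le\lambda/\beta\le4Q\lambda$, so $\alpha\le\sqrt\lambda\le2^{-\sqrt Q/5}$. By Lemma 3, some PM-$\alpha$ model requires

$$\frac{\mu^2}{72\lambda^2\alpha^2}\ge\frac1{72\,m^{24}\mu^2\alpha^2}=\frac1{1152\,m^{26}\alpha^4}\ge\frac1{m^{27}\alpha^4}$$

agents.

**Part 2.** Apply Lemma 4 with $N=\lfloor Q/200\rfloor$. Then

$$\langle K_-^{-1}\mathbf 1,v\rangle\ge m^{-3}e^{-0.18N}-m^22^{-N}\ge e^{-0.19N}.$$

Since $\|v\|\le m^22^{-N}$ and $\ln2>0.69$, we get

$$\sum_i\frac{\mu_i^2}{\lambda_i^2}=\|K_-^{-1}\mathbf 1\|^2\ge\frac{e^N}{m^4}.$$

Some eigenvector therefore has $\mu^2/\lambda^2\ge e^N/m^6\ge72\,e^{Q/300}$. Lemma 3 gives the claim for every $0<\alpha\le\mu/(4m)$. □
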